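# How Many SFT Datasets Is an RL Run Worth? The Role of Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent experiments show that supervised fine-tuning (SFT) on well-chosen data can generalize as well as reinforcement learning (RL). This suggests that a better dataset can remove any advantage of RL. We determine how far that is true for autoregressive linear softmax models trained by stochastic gradients. First, suppose the errors made during RL stay comparably likely under the final model. Then one dataset of correct and incorrect rollouts, with a matched budget, reproduces RL on every test distribution, up to an error proportional to RL's own sampling noise. Second, no dataset suffices in general. For every large training length $\tau$, the sum of the RL step sizes, we give a four-parameter task on which REINFORCE and GRPO reach near-perfect out-of-distribution accuracy. SFT on *every* dataset over the same prompts stays near zero accuracy for $\exp(\Omega(\sqrt\tau))$ steps. Third, we find the tradeoff up to constants. With $m\ge\tau^4$ SFT steps per dataset, $\Theta(1+\sqrt\tau/\log m)$ successive datasets are necessary and sufficient. With step size proportional to $n^{-1/2}$ and polynomial SFT compute, an RL run of $n$ rollouts is therefore worth $\Theta(n^{1/4}/\log n)$ datasets in the worst case.

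## 1 Introduction

Language models tuned by RL often transfer to new domains better than models tuned by SFT [1]. Hou et al. [2] trace much of this gap to the SFT data. In their experiments, SFT catches up when it trains on rollouts of the RL-tuned model, keeps the incorrect ones, and receives the same rollout budget. Sheng et al. [3] likewise recover RL performance by maximum likelihood on archived rollouts.

Existing theory does not say whether such recovery is always possible. The separations in [2, 4, 5] fix a family of SFT datasets, so they leave open that another dataset closes the gap. In [2] and [4], another dataset does. Showing that RL has an advantage beyond its data requires a lower bound against all datasets at once. We study two questions:

1. *Given an RL run, is there always an SFT dataset on the same prompts that generalizes as well?*
2. *If not, how many times must the dataset be changed, and can more compute replace these changes?*

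We work with autoregressive linear softmax policies, allowing any features, dimension, base model and verifier. We assume no relation between the training and test distributions.

For the first question, we construct a dataset whose regularized likelihood is maximized at the RL weights, up to RL's sampling noise. A matched budget suffices to learn from it when the final model still makes the errors seen during training (Theorem 3.1). Without such a condition, the answer is no (Theorem 3.2). Our lower bound allows any data source, size, mixture and prompt weighting, with correct or incorrect responses. The designer of the dataset may know both the RL run and the test.

For the second question, we prove matching bounds (Theorem 3.4). The number of datasets times the logarithm of the steps per dataset must be of order $\sqrt\tau$, and this order is enough for every task. More compute can therefore replace changes of dataset, but at an exponential price.

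What a fixed dataset lacks is order. On our hard task, training on REINFORCE's correct rollouts in their original order reproduces RL exactly. Shuffling the same rollouts destroys the generalization, and no other choice of examples restores it in subexponential time.

## 2 Preliminaries

**Autoregressive linear softmax models** tilt a base model $\pi_0$ by fixed features; see [6, 7]. For a prompt $x$ and response $y=(y_1,\dots,y_H)$, write $s_h=(x,y_{<h})$. Each state has finitely many allowed tokens, all with positive base probability. The policy is
$$
\pi_\theta(y\mid x)=\prod_{h=1}^H\pi_\theta(y_h\mid s_h),\qquad \pi_\theta(a\mid s)\propto\pi_0(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad\theta\in\mathbb R^d .
$$
Let $D(s)$ be the diameter of $\{\phi(s,a)\}_a$. We fix the parameter scale by requiring $\sum_hD(s_h)\le1$ for all $(x,y)$. The score $g_\theta(x,y)=\nabla\log\pi_\theta(y\mid x)$ is a sum of centered features, and $-\nabla g_\theta$ is the sum of their covariances. Hence
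$$
\|g_\theta(x,y)\|\le1,\qquad -I\preceq\nabla g_\theta(x,y)\preceq0. \tag{1}
$$

A *task* consists of such a model, a verifier $r(x,y)\in\{0,1\}$, and a finitely supported training distribution $\mu$. Put $J_x(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}r(x,y)$. The accuracy on a test distribution $\mu'$ is $\mathrm{Eval}(\theta)=\mathbb E_{x\sim\mu'}J_x(\theta)$. By (1),
$$
|\mathrm{Eval}(\theta)-\mathrm{Eval}(\theta')|\le\|\theta-\theta'\|\quad\text{for every test distribution.} \tag{2}
$$

**RL with verifiable rewards** starts at $\theta_0=0$ and makes $n$ updates $\theta_{t+1}=\theta_t+\eta\hat g_t$, where
$$
\|\hat g_t\|\le1,\qquad \mathbb E[\hat g_t\mid\mathcal F_t]=\mathbb E_{x\sim\mu}\big[\kappa(J_x(\theta_t))\nabla J_x(\theta_t)\big]. \tag{3}
$$
Here $\mathcal F_t$ is the history, and $\kappa:[0,1]\to[1,\Lambda]$ is $\Lambda$-Lipschitz for a fixed constant $\Lambda$.

REINFORCE [8] uses $\hat g_t=r(x,y)g_{\theta_t}(x,y)$ for one fresh rollout and has $\kappa=1$. On-policy GRPO [9], without length normalization or a KL term, also satisfies (3); see [10]. Indeed, if a fraction $\hat p$ of $G\ge2$ rollouts is correct, its update is $\sqrt{\hat p(1-\hat p)}$ times the difference between the mean correct and mean incorrect scores. Thus $\kappa(p)=\mathbb E\sqrt{\hat p(1-\hat p)}/(p(1-p))$. This is a polynomial bounded below by $2(1-1/G)\ge1$, so $\Lambda$ depends only on $G$.

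We write
$$
\theta_{\rm RL}=\theta_n,\qquad \tau=n\eta\ \ \text{(training length)},\qquad \nu=\eta\sqrt n\ \ \text{(noise level)}.
$$
We assume $\tau\ge1$ and $\nu\le1$. The latter is the usual step size range $\eta\le n^{-1/2}$. The accumulated sampling noise $M_t=\sum_{s<t}\eta(\hat g_s-\mathbb E[\hat g_s\mid\mathcal F_s])$ is a martingale with $\mathbb E\|M_n\|^2\le\nu^2$.

**SFT** proceeds in stages, starting from $0$. At the start of a stage, one fixes:

- a *dataset*, meaning any distribution $q$ on pairs $(x,y)$ with $x$ a training prompt;
- an anchor $\theta^\circ$, which is the starting point of this stage or an earlier one;
- a schedule of batch sizes, step sizes $\eta_j\in[0,1]$, and weight decay rates $\alpha_j\in[0,1]$.

The stage makes at most $m$ updates
$$
\theta^{j+1}=(1-\alpha_j)\Big(\theta^j+\eta_j\operatorname*{avg}_{(x,y)\in\text{batch }j}g_{\theta^j}(x,y)\Big)+\alpha_j\theta^\circ . \tag{4}
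$$
Batches may be sampled independently from $q$, or read from independently reshuffled epochs of a finite list with empirical distribution $q$. Exact expectations under $q$ are also allowed. By (1), the loss is $1$-smooth, so $[0,1]$ is the standard range of step sizes. Any iterate may be selected as the output of the stage.

A *$(K,m)$ procedure* has at most $K$ stages and outputs $\theta_{\rm SFT}$. Its choices may depend on the task, the test distribution, the RL run and all earlier stages. Ordinary SFT is the case $K=1$.

## 3 Main Results

### 3.1 One Dataset Suffices When RL's Errors Stay Visible

We first express a policy gradient at one model through rollouts of another. For parameters $\theta,\theta^*$, define
$$
A_{\theta\to\theta^*}(x,y)=\sum_{h=1}^H\frac{\pi_\theta(y_{\le h}\mid x)}{\pi_{\theta^*}(y_{\le h}\mid x)}(V_h-V_{h-1}),\qquad V_h=\mathbb E_{\pi_\theta}[r\mid x,y_{\le h}].
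$$
For a segment $I=\{s,\dots,e-1\}$ of the RL run, set
$$
\bar A_I=\frac1{|I|}\sum_{t\in I}\kappa(J_x(\theta_t))A_{\theta_t\to\theta_e},\qquad \mathcal C_I=\max\Big\{1,\max_{x\in\operatorname{supp}\mu,\ y}\big(-\bar A_I(x,y)\big)\Big\}.
$$
The dataset for this segment is
$$
q_I(x,y)=\mu(x)\,\pi_{\theta_e}(y\mid x)\big(1+\bar A_I(x,y)/\mathcal C_I\big). \tag{5}
$$
Lemma C.1 shows that this is a probability distribution. Write $\mathcal C$ for the coefficient of the whole run.

When a response is a single action ($H=1$), the definition gives
$$
\mathcal C\le\max\Big\{1,\ \Lambda\max_{x,y:\,r(x,y)=0}\frac{\frac1n\sum_{t<n}\pi_{\theta_t}(y\mid x)}{\pi_{\theta_{\rm RL}}(y\mid x)}\Big\}.
$$
So $\mathcal C$ is small when no *incorrect* response has become much rarer than it was during training. In this case, (5) starts from the RL-tuned model's rollouts and moves part of the weight of the incorrect ones to correct responses from earlier checkpoints.

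**Theorem 3.1 (Recovery from One Dataset).** *Consider any task and RL run. If $m\ge(\mathcal C\tau)^2$, one SFT pass over $m$ independent examples from (5) achieves*
$$
\mathbb E\big[\|\theta_{\rm SFT}-\theta_{\rm RL}\|\ \big|\ \text{RL run}\big]\le\|M_n\|+\frac{3\mathcal C\tau}{\sqrt m}.
$$
*In particular, if $\mathcal C\nu\le1$, the matched budget $m=n$ gives the bound $\|M_n\|+3\mathcal C\nu$, where $\mathbb E\|M_n\|\le\nu$.*

By (2), this controls all test distributions simultaneously. The test prompts need not be covered by the training prompts.

> **Observation 1:** When RL's past errors remain visible, correct and incorrect rollouts at a matched budget transfer its out-of-distribution behavior. This agrees with the experiments of [2].

### 3.2 No Single Dataset Suffices in General

RL can also learn from errors that later disappear. The next theorem shows that a fixed dataset cannot always replace that experience.

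**Theorem 3.2 (Separation from Every Dataset).** *There are $c,\tau_0>0$, depending only on $\Lambda$, with the following property. Let $\tau\ge\tau_0$ and $K,m\ge1$ satisfy*
$$
K\log(m\tau)\le c\sqrt\tau .
$$
*Then there is a task with four parameters, $O(K)$ training prompts and at most $18$ responses per prompt, together with a test prompt, such that:*

- *(RL generalizes.) Every RL algorithm (3) with training length $\tau$, with probability at least $0.99$, has training accuracy at least $0.99$ and $\mathrm{Eval}(\theta_{\rm RL})\ge1-e^{-c\tau^{1/4}}$.*
- *(SFT does not.) Every $(K,m)$ procedure, with probability at least $1-\tau^{-4}$, has $\mathrm{Eval}(\theta_{\rm SFT})\le e^{-c\tau^{1/4}}$.*

For $K=1$, RL succeeds with $O(\tau^2)$ rollouts, while SFT needs $\exp(\Omega(\sqrt\tau))$ steps on any dataset. The training prompts do not reveal this failure, since one stage matches RL's training accuracy in polynomially many steps (Appendix G.1).

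> **Observation 2:** Some gaps between RL and SFT survive every choice of data source and data scale.

### 3.3 Datasets Trade Off against the Logarithm of Compute

To remove the coverage condition, save an RL checkpoint whenever the weights have moved a distance $\ell$ from the previous checkpoint. Then run one SFT stage on the dataset (5) of each segment.

**Theorem 3.3 (Recovery of Every Run).** *Consider any task and RL algorithm. Let $\ell\ge1$, $\mathcal C_\ell=\Lambda e^{2\ell+1}$ and $m\ge(\mathcal C_\ell\tau)^2$. With $m$ examples per stage, this procedure uses a random number $K$ of stages and satisfies*
$$
\mathbb E[K-1]\le\frac{5\sqrt{\Lambda\tau}}{\ell},\qquad \mathbb E\|\theta_{\rm SFT}-\theta_{\rm RL}\|\le2\nu+\frac{3\mathcal C_\ell\tau}{\sqrt m}.
$$

The upper and lower bounds match. Say that a procedure *matches RL* if, with probability at least $0.9$, it has $\mathrm{Eval}(\theta_{\rm SFT})\ge\mathrm{Eval}(\theta_{\rm RL})-0.1$ on every test distribution. Let $K^*(\tau,m)$ be the least $K$ such that, for every task and every RL algorithm with length $\tau$ and $\nu\le10^{-3}$, some $(K,m)$ procedure matches RL.

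**Theorem 3.4 (Number of Datasets).** *For all sufficiently large $\tau$ and all $m\ge\tau^4$,*
$$
K^*(\tau,m)=\Theta\Big(1+\frac{\sqrt\tau}{\log m}\Big),
$$
*with constants depending only on $\Lambda$.*

At a fixed noise level, $\tau=\nu\sqrt n$. A budget $m=n^p$ with fixed $p\ge2$ therefore gives $K^*=\Theta(n^{1/4}/\log n)$.

> **Observation 3:** RL changes its data distribution $n$ times. With polynomial compute, order $n^{1/4}/\log n$ changes always suffice, and some tasks need that many.

## 4 A Case Study of a Four-Parameter Model

We now describe the task behind Theorem 3.2. It has a large integer parameter $N$, a large scale $R$ and a constant spacing $\Delta$. Put $\delta=(NR)^{-1/2}$.

**Model.** Responses are single actions. Write $\theta=5\vartheta$, where $\vartheta=(v,u,z,w)$. We specify the logits as affine functions of $\vartheta$, and their values at $0$ define the base model. For each prompt, the coefficient vectors have diameter at most $5$, so the normalization of Section 2 holds.

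**Graded prompts.** Each prompt $i\in\{1,\dots,N\}$ has training probability $1/(2N)$. A response is a pair $(a,b)$ consisting of a *level* and a *method*:
$$
a\in\{0,1,2\},\qquad b\in\{-2,\ -1\pm1/R,\ 1\pm1/R,\ 2\}.
$$
Its logit is
$$
\frac{av}R-\beta_i(a)+bu-12R\cdot\mathbf 1\{|b|=2\},\qquad (\beta_i(0),\beta_i(1),\beta_i(2))=(0,\ i\Delta,\ (2i+1)\Delta).
$$
Level $0$ is always wrong, and level $2$ is always correct. Level $1$ is correct exactly when $b=\pm1+(-1)^i/R$. Thus the prompts increase in difficulty and alternate in the methods they favor.

**Check prompt.** One prompt has training probability $1/2$. Its correct response has logit $0$. Its two incorrect responses, labeled $+$ and $-$, have logits
$$
\lambda_\pm=\pm(u-z)-\delta w-9R .
$$

**Test prompt.** Its correct response has logit $w-1/(2\delta)$, and its incorrect response has logit $0$. Generalization therefore depends only on $w$, which is learned by suppressing errors on the check prompt.

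**Training dynamics.** Under RL, $v$ rises and the graded prompts reach level $1$ one after another. Their alternating rewards make $u$ swing $N$ times. Each swing opens a gap between $u$ and $z$, which brings back errors on the check prompt. Correcting these errors drags $z$ after $u$ and raises $w$ by order $\delta R$, whichever way the swing goes. The motion of $z$ is a smooth version of the play operator from hysteresis theory [11].

Under the model, level and method are independent. Only the verifier couples them, so in SFT the value of $v$ has no effect on $u$. A fixed dataset pulls $u$ toward a fixed region, and we show that it gains no more than a constant number of swings would.

**Theorem 4.1 (Dynamics on the Hard Task).** *There are constants $\Delta,N_0,C_1,\tau_0\ge1$, depending only on $\Lambda$, such that the following holds. Suppose*
$$
\tau\ge\tau_0,\qquad N\ge\max\{N_0,164K\},\qquad NR=\sqrt\tau/C_1,\qquad R\ge4\log(m\tau).
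$$

- *For every $(K,m)$ procedure, with probability at least $1-e^{-R}$, all iterates satisfy $w\le41KR\delta\le1/(4\delta)$.*
- *Every RL algorithm of length $\tau$, with probability at least $0.99$, ends with $w\ge3/(4\delta)$ and training accuracy at least $0.99$.*

## 5 Conclusion

In linear softmax models, one well-chosen dataset transfers RL's generalization when the final model still shows its past errors. In general the data must change during training, and $\Theta(1+\sqrt\tau/\log m)$ datasets are necessary and sufficient.

The results have three limitations. The features are fixed. The lower bound is a worst-case statement about the update (4), and does not cover adaptive optimizers such as Adam. Finally, the upper bounds count SFT examples and steps. Their datasets are built from the RL run and its value functions, and we do not bound the cost of building them.

## A Related Works

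**Recovering RL by SFT** is the subject of [2, 3], which motivate our questions. Sheng et al. [3] find that chronological replay tracks RL and that the last few batches often suffice. Other experiments show benefits from data closer to the model [12] and from incorrect responses [13]. On the theoretical side, Shu et al. [14] choose SFT weights whose induced target is the KL-regularized optimal policy. Our target is the parameter reached by a finite stochastic RL run, which also determines behavior on unseen prompts.

**Separations between RL and SFT** have been studied for long-tailed demonstrations after one gradient step [2], for learning to backtrack [4], and for strategy selection from expert traces [5]. Setlur et al. [15] give statistical lower bounds for learning from heterogeneous experts without a verifier. In these works the data source is part of the problem. In Theorem 3.2 the learner chooses it with full knowledge of the task. To our knowledge, this is the first separation against every such choice, and Theorem 3.4 is the first tight bound on the number of datasets needed to match RL.

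**Data order** is known to help neural networks learn parities, through curricula [16] or intermediate teachers [17]. Those results compare against specified static distributions. Our separation holds against all of them, even though the SFT loss is convex. The graded prompts use the easy-to-hard progression of RL studied in [18]. Order is not always beneficial: Shen et al. [19] report settings where shuffling RL trajectories reduces forgetting.

**Techniques.** The function $A_{\theta\to\theta^*}$ uses per-decision importance weights [20]. Choosing data to satisfy the optimality condition of a regularized learner is an idea from machine teaching [21]. The schedule in Lemma C.2 is a form of regularized dual averaging [22].

## B Notations and Outline of Proofs

**Notations.** For the task of Section 4 we use the following.

| Notation | Description |
|---|---|
| $\gamma=u-z$ | Gap that causes errors on the check prompt |
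| $W=w/\delta$ | Rescaled test coordinate; $\delta w=W/(NR)$ |
| $\chi=v/R$ | Progress through the graded prompts |
| $p_0,p_+,p_-$ | Response probabilities on the check prompt; $p_\pm=p_0e^{\lambda_\pm}$ |
| $P_i(a)$ | Probability of level $a$ on graded prompt $i$ |
| $\bar b(u)$ | Mean method, the same on all graded prompts |
| $Q_\pm(u)$ | Probability that $b\in\{-1\pm1/R,\ 1\pm1/R\}$, with matching signs |

In Appendices D and E, $C$ denotes an absolute constant. We take $\tau_0$, and hence $R$, sufficiently large after choosing all other constants. The hypotheses of Theorem 4.1 give $K\le\tau$ and $e^R\ge(m\tau)^4$. Therefore
$$
CKme^{-R}\le1,\qquad Km^2e^{-R}\le1,\qquad\Lambda\tau e^{-R}\le1. \tag{6}
$$

**Roadmap.** Appendix C proves Theorems 3.1 and 3.3. Appendices D and E prove the SFT and RL parts of Theorem 4.1. Appendix F deduces Theorems 3.2 and 3.4.

## C Proofs of Recovery

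### C.1 Gradient Computations

**Lemma C.1 (Transport of a Policy Gradient).** *For every $x,\theta,\theta^*$, the function $A=A_{\theta\to\theta^*}(x,\cdot)$ satisfies*
$$
\mathbb E_{\pi_{\theta^*}}A=0,\qquad\mathbb E_{\pi_{\theta^*}}[A\,g_{\theta^*}]=\nabla J_x(\theta),\qquad A\ge-e^{\|\theta-\theta^*\|}.
$$

*Proof.* Let $\rho_h$ be the prefix likelihood ratio in the definition of $A$, with $\rho_0=1$. Put $a_h=\rho_h(V_h-V_{h-1})$. Then
$$
\mathbb E_{\pi_{\theta^*}}[a_h\mid y_{<h}]=\rho_{h-1}\mathbb E_{\pi_\theta}[V_h-V_{h-1}\mid y_{<h}]=0,
$$
which proves the first identity.

Both the $a_h$ and the token scores at $\theta^*$ are martingale differences under $\pi_{\theta^*}$. Products at different positions therefore have mean zero. So do products of $a_h$ with functions of $y_{<h}$. It follows that
$$
\mathbb E_{\pi_{\theta^*}}[A\,g_{\theta^*}]=\sum_h\mathbb E_{\pi_{\theta^*}}[a_h\phi(s_h,y_h)]=\sum_h\mathbb E_{\pi_\theta}[(V_h-V_{h-1})\phi(s_h,y_h)].
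$$
The right side does not depend on $\theta^*$. At $\theta^*=\theta$, the left side is $\mathbb E_{\pi_\theta}[(r-J_x(\theta))g_\theta]=\nabla J_x(\theta)$.

For the inequality, summation by parts gives
$$
A=\rho_HV_H-V_0-\sum_hV_{h-1}(\rho_h-\rho_{h-1}).
$$
Let $d_h=\|\theta-\theta^*\|\sum_{h'\le h}D(s_{h'})$. Since $\rho_h/\rho_{h-1}\le e^{d_h-d_{h-1}}$, we have $\rho_h-\rho_{h-1}\le e^{d_h}-e^{d_{h-1}}$. As $0\le V_h\le1$, we obtain $A\ge-e^{d_H}\ge-e^{\|\theta-\theta^*\|}$. ∎

The first identity and the definition of $\mathcal C_I$ show that $q_I$ is a probability distribution. For $I=\{s,\dots,e-1\}$, put $S_I=\mathcal C_I\eta|I|$. The other two claims, together with (3), give
$$
S_I\,\mathbb E_{q_I}g_{\theta_e}=\theta_e-\theta_s-(M_e-M_s),\qquad\mathcal C_I\le\Lambda\max_{t\in I}e^{\|\theta_t-\theta_e\|}. \tag{7}
$$

### C.2 Learning Dynamics of One Stage

**Lemma C.2.** *Fix a dataset $q$, a point $\theta^\circ$ and $S>0$. Put $\bar g(\theta)=\mathbb E_qg_\theta$, and let $\bar\theta$ maximize $\mathbb E_q\log\pi_\theta-\|\theta-\theta^\circ\|^2/(2S)$.*

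1. *If $S\bar g(\theta^*)=\theta^*-\theta^\circ-\xi$, then $\|\bar\theta-\theta^*\|\le\|\xi\|$.*
2. *Run (4) with start and anchor $\theta^\circ$, one independent example per step, $\eta_j=S/(S+j)$ and $\alpha_j=1/(S+j+1)$ for $j\ge0$. If $m\ge S^2$, then $\mathbb E\|\theta^m-\bar\theta\|\le3S/\sqrt m$.*

*Proof.* The objective is strongly concave, and $\bar\theta-\theta^\circ=S\bar g(\bar\theta)$. By (1),
$$
\langle\bar g(\theta)-\bar g(\theta'),\theta-\theta'\rangle\le0\quad\text{for all }\theta,\theta'.
$$
For part 1, take the inner product of $\bar\theta-\theta^*=-\xi+S(\bar g(\bar\theta)-\bar g(\theta^*))$ with $\bar\theta-\theta^*$.

For part 2, let $g_j$ be the sampled score and $Z_j=(S+j)(\theta^j-\bar\theta)$. The update becomes $Z_{j+1}=Z_j+S(g_j-\bar g(\bar\theta))$. In $\|Z_{j+1}\|^2$, the cross term has nonpositive conditional mean. Hence $\mathbb E\|Z_{j+1}\|^2\le\mathbb E\|Z_j\|^2+4S^2$. Since $\|Z_0\|\le S^2$,
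$$
\mathbb E\|\theta^m-\bar\theta\|^2\le\frac{S^4+4S^2m}{m^2}\le\frac{5S^2}m .\qquad∎
$$

*Proof of Theorem 3.1.* Apply (7) to the whole run. Then use Lemma C.2 with $\theta^\circ=0$, $\theta^*=\theta_n$, $\xi=M_n$ and $S=\mathcal C\tau$. ∎

### C.3 Proof of Theorem 3.3

Let $t_0=0$. Let $t_k$ be the first time after $t_{k-1}$ at which $\|\theta_t-\theta_{t_{k-1}}\|\ge\ell$, or $n$ if there is none. Let $K$ be the first index with $t_K=n$. These are stopping times, so the increments $\xi_k=M_{t_k}-M_{t_{k-1}}$ satisfy
$$
\mathbb E[\xi_k\mid\mathcal F_{t_{k-1}}]=0,\qquad\sum_k\mathbb E\|\xi_k\|^2\le\nu^2.
$$

**Number of stages.** The mean update in (3) is the gradient of
$$
\Psi(\theta)=\mathbb E_{x\sim\mu}\int_0^{J_x(\theta)}\kappa(p)\,dp\in[0,\Lambda].
$$
By (1), $\|\nabla J_x\|\le1$ and $\|\nabla^2J_x\|\le2$, so $\nabla\Psi$ is $3\Lambda$-Lipschitz. Therefore
$$
\mathbb E\Psi(\theta_{t+1})\ge\mathbb E\Psi(\theta_t)+\eta\,\mathbb E\|\nabla\Psi(\theta_t)\|^2-\tfrac32\Lambda\eta^2 .
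$$
Summing gives $\sum_t\eta\,\mathbb E\|\nabla\Psi(\theta_t)\|^2\le3\Lambda$. By Cauchy–Schwarz, the length $L=\sum_t\eta\|\nabla\Psi(\theta_t)\|$ has $\mathbb EL\le\sqrt{3\Lambda\tau}$.

Let $L^{(k)}$ be the part of $L$ from segment $k$. For $k<K$,
$$
\ell\le L^{(k)}+\|\xi_k\|\le L^{(k)}+\frac\ell2+\frac{\|\xi_k\|^2}{2\ell}.
$$
Summing over $k<K$ yields $\ell\,\mathbb E[K-1]\le2\sqrt{3\Lambda\tau}+1\le5\sqrt{\Lambda\tau}$.

**Error.** Each RL step has length at most $1$. Every point of segment $k$ is thus within $2\ell+1$ of its endpoint, and (7) bounds its coefficient by $\mathcal C_\ell$. Writing $S_k$ for its value of $S_I$, we have $\sum_kS_k\le\mathcal C_\ell\tau$.

Stage $k$ runs Lemma C.2 on this segment's dataset, with $S=S_k$, from the previous output $\hat\theta_{k-1}$. Put $e_k=\hat\theta_k-\theta_{t_k}$, so $e_0=0$. By (7), part 1 applies with $\theta^*=\theta_{t_k}$ and $\xi=\xi_k-e_{k-1}$. Hence
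$$
\|e_k\|\le\|e_{k-1}-\xi_k\|+\varepsilon_k,\qquad\mathbb E\sum_k\varepsilon_k\le\frac{3\mathcal C_\ell\tau}{\sqrt m},
$$
where $\varepsilon_k$ is the optimization error from part 2. For $k>K$, set $e_k=e_K$ and $\varepsilon_k=0$; note that $\xi_k=0$.

The function $\psi(e)=\sqrt{\nu^2+\|e\|^2}$ is increasing and $1$-Lipschitz in $\|e\|$, and $\nabla^2\psi\preceq I/\nu$. Thus
$$
\psi(e_k)\le\psi(e_{k-1})-\langle\nabla\psi(e_{k-1}),\xi_k\rangle+\frac{\|\xi_k\|^2}{2\nu}+\varepsilon_k .
$$
The vector $e_{k-1}$ depends only on $\mathcal F_{t_{k-1}}$ and independent SFT randomness, so the inner product has mean zero. Summing over $k\le n$ gives $\mathbb E\|e_K\|\le\nu+\nu/2+3\mathcal C_\ell\tau/\sqrt m$. ∎

## D Proofs of SFT

### D.1 Gradient Computations

We begin with the method distribution. Part 1 of the lemma is used for SFT, and the other parts for RL.

**Lemma D.1.** *For an absolute constant $c_0>0$ and all sufficiently large $R$:*

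1. *The function $\bar b$ is odd, $\bar b(u)\ge1/2$ for $u\ge1$, and $\bar b(u)\ge2-Ce^{-R}$ for $u\ge13R-2$.*
2. *On $[-12R,12R]$, we have $c_0\le Q_\pm\le1-c_0$ and $|Q_\pm'|\le3$.*
3. *On $[12R-10,12R]$, we have $Q_\pm'\le0$.*
4. *On $[-12R,11R]$, we have $Q_+'\ge c_0/R$ and $Q_-'\ge-3/R$.*

*The reflected statements follow from $Q_+(-u)=Q_-(u)$.*

*Proof.* The odds that $|b|=2$ are
$$
\omega(u)=\frac{e^{-12R}\cosh2u}{2\cosh u\,\cosh(u/R)},\qquad\tfrac14e^{|u|(1-1/R)-12R}\le\omega(u)\le e^{|u|-12R}.
$$
The conditional mean of $b$ is $2\tanh2u$ given $|b|=2$, and $\tanh u+R^{-1}\tanh(u/R)$ otherwise. Both exceed $1/2$ when $u\ge1$. When $u\ge13R-2$, we have $\Pr(b\ne2)\le1/\omega+e^{-4u}\le Ce^{-R}$. Oddness follows from symmetry. This proves part 1.

Let $\sigma$ be the logistic function. Then $Q_\pm=\sigma(\pm2u/R)/(1+\omega)$, and
$$
(\log Q_\pm)'=\pm\frac2R\sigma\Big(\mp\frac{2u}R\Big)-\frac\omega{1+\omega}(\log\omega)',\qquad(\log\omega)'=2\tanh2u-\tanh u-\frac{\tanh(u/R)}R .
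$$
The last derivative has the sign of $u$ and absolute value at most $2$. It is at least $1/2$ for $u\ge1$.

On $[-12R,12R]$ we have $\omega\le1$, so $Q_\pm\ge\sigma(-24)/2$. With $Q_++Q_-\le1$, this gives part 2. On $[12R-10,12R]$ we have $\omega\ge e^{-22}/4$, so the negative term exceeds $2/R$ in size. This gives part 3. On $[-12R,11R]$ the subtracted term is at most $2e^{-R}$, while $\sigma(-2u/R)\ge\sigma(-22)$. This gives part 4. ∎

In the coordinates $\vartheta=\theta/5$, the SFT step size is $\tilde\eta_j=\eta_j/25\le1/25$. A gradient step changes $(u,z,W)$ by $\tilde\eta_j$ times the batch average of the following *rates*:
$$
\begin{array}{ll}
\text{graded example with method }b:&(b-\bar b(u),\ 0,\ 0),\\[2pt]
\text{check example with response }o:&(f_--f_+,\ f_+-f_-,\ f_++f_-),
\end{array}\tag{8}
$$
where $f_\pm=p_\pm-\mathbf 1\{o=\pm\}\le p_\pm$. These rates do not involve $v$. They are symmetric under negating $u,z,b$ and exchanging the two incorrect responses.

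### D.2 Useful Concentration Bound

Fix a stage and condition on all its initial choices. By the symmetry of (8), we may assume within this stage that $\mathbb E_q[b\,\mathbf 1\{\text{graded}\}]\ge0$.

Put $X=-b-1/2$ on graded examples and $X=0$ on check examples. With $\bar X_j$ the batch average, define
$$
B_0=0,\qquad B_{j+1}=\max\{0,\ B_j+\tilde\eta_j\bar X_j\}.
$$

**Lemma D.2.** *With probability at least $1-m^2e^{-2R}$, we have $B_j\le R$ throughout the stage.*

*Proof.* Let $q_g$ be the probability of a graded example. Then $\mathbb EX\le-q_g/2$, $|X|\le5/2$ and $\mathbb EX^2\le25q_g/4$. For $0\le s\le2/25$,
$$
\mathbb Ee^{sX}\le1+s\,\mathbb EX+s^2\,\mathbb EX^2\le1 .
$$
For independent examples, the sum $Y=\sum\tilde\eta_j\bar X_j$ over any fixed interval of steps therefore satisfies $\mathbb Ee^{2Y}\le1$.

The same holds for reshuffled epochs. By [23], the entries $X_i$ of a uniformly permuted real list satisfy $\mathbb E\prod_iF_i(X_i)\le\prod_i\mathbb EF_i(X_i)$ for positive nondecreasing functions $F_i$, and different epochs are independent. With exact expectations, $Y\le0$.

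Thus $\Pr(Y>R)\le e^{-2R}$. Each $B_j$ is zero or the sum over some interval, and there are at most $m^2$ intervals. ∎

This is the only place where we use that a stage has a fixed dataset.

### D.3 Learning Dynamics of SFT

We track maxima of affine expressions. Call an expression *active* if it is within $1$ of the maximum. Each expression below increases by at most $1$ in a gradient step, so an inactive one cannot overtake the current maximum in that step. To show that the maximum increases by at most $Ce^{-R}$, it is therefore enough to bound the rate of each active expression by $Ce^{-R}$ on every example.

**Lemma D.3 (Confinement).** *If $\delta w\le1$ at all earlier iterates of a $(K,m)$ procedure, then the current iterate has $|u|,|z|\le27R$.*

*Proof.* Consider the convex function
$$
\Gamma=\max\{\pm z,\ \pm u,\ \pm(u+z)/2+6R,\ 26R\}.
$$
By symmetry, there are three nonconstant expressions to check.

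- If $z$ is active, then $\gamma\le-12R+2$ and $\lambda_-\ge3R-3$. Hence $1-p_-\le e^{-\lambda_-}+e^{2\gamma}\le Ce^{-R}$. Its check rate is $f_+-f_-\le2(1-p_-)$, and its graded rate is zero.
- If $u$ is active, then $\gamma\ge12R-2$, so its check rate is at most $Ce^{-R}$ in the same way. Also $u\ge26R-1$, so Lemma D.1(1) bounds its graded rate.
- If $(u+z)/2+6R$ is active, then $(u+z)/2\ge20R-1$. Comparison with $z$ gives $\gamma/2\ge-6R-1$. Thus $u\ge14R-2$, and Lemma D.1(1) bounds its graded rate. Its check rate is zero.

Weight decay takes a convex combination with an earlier iterate, and each new stage starts at an earlier iterate. Neither operation increases the running maximum of $\Gamma$. By (6), $\Gamma\le26R+CKme^{-R}\le27R$. ∎

**Lemma D.4 (Gain of One Stage).** *Suppose all iterates up to the start of a stage have $W\le W_0$, where $0\le W_0\le NR-41R$. On the event of Lemma D.2, all iterates of that stage have $W\le W_0+41R$.*

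*Proof.* At step $j$, define
$$
L_1=W+z-6R,\quad L_2=W-z+6R,\quad L_3=W+u-13R,\quad L_4=W-u-R-B_j,
$$
and put $U_j=\max\{L_1,L_2,L_3,L_4,\ W_0+40R\}$. Note that $W\le\max\{L_1,L_2\}\le U_j$. We prove by induction that
$$
U_j\le W_0+40R+Cje^{-R}.
$$
By (6), this implies the lemma.

The induction hypothesis gives $W\le NR$, that is, $\delta w\le1$, at all iterates so far. Lemma D.3 then gives $L_i\le W+33R$ for each $i$. At the start of the stage, this proves the base case. It also shows that $W\ge0$ whenever some $L_i$ is active, in which case $p_\pm\le e^{\pm\gamma-9R}$.

On check examples, (8) gives the following bounds.

| Active expression | Compared with | Consequence | Rate |
|---|---|---|---|
| $L_1$ | $L_3$ | $\gamma\le7R+1$ | $2f_+\le2e^{1-2R}$ |
| $L_2$ | $L_4$ | $-\gamma\le7R+B_j+1\le8R+1$ | $2f_-\le2e^{1-R}$ |
| $L_3$ | $L_1$ | $\gamma\ge7R-1$ | $2f_-\le2e^{-9R}$ |
| $L_4$ | $L_2$ | $\gamma\le-7R+1$ | $2f_+\le2e^{-9R}$ |

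For $L_4$ we use $B_{j+1}-B_j\ge\tilde\eta_j\bar X_j$, so we may count the rate of $-B_j$ as $-X$.

On graded examples, $L_1$ and $L_2$ have rate zero. If $L_3$ is active, then $L_3\ge W-1$, so $u\ge13R-1$. Its rate is then at most $Ce^{-R}$ by Lemma D.1(1). If $L_4$ is active, then $L_4\ge W-1$, so $u\le-R+1\le-1$. Its rate is then
$$
-(b-\bar b(u))-X=\bar b(u)+\tfrac12\le0 .
$$

A gradient step thus increases the maximum by at most $Ce^{-R}$. At the anchor, each $L_i$ is at most $W_0+33R$ for any nonnegative value of $B$. The weight decay step therefore preserves the induction bound. ∎

*Proof of the SFT part of Theorem 4.1.* By Lemma D.2 and (6), the concentration event holds in every stage with probability at least $1-e^{-R}$. Apply Lemma D.4 to stage $k$ with $W_0=41(k-1)R$. All iterates then have $W\le41KR\le NR/4$. Hence $w\le41KR\delta\le1/(4\delta)$. ∎

## E Proofs of RL

### E.1 Gradient Computation for RL

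Let each RL step take time $\eta/25$, so the run lasts for time $\tau/25$. The *drift* of a quantity is its conditional expected change per unit time. Let $\kappa_0,\kappa_1,\dots,\kappa_N\in[1,\Lambda]$ be the current weights in (3), with index $0$ for the check prompt.

Write $Q_i=Q_+$ for even $i$ and $Q_i=Q_-$ for odd $i$. Graded prompt $i$ has success probability $J_i=P_i(2)+P_i(1)Q_i(u)$. Define
$$
F=\frac1{2N}\sum_i\kappa_iP_i(1)Q_i'(u),\qquad f=\frac{\kappa_0}2p_0(p_+-p_-).
$$
Differentiation gives
$$
\begin{aligned}
\operatorname{drift}(u)&=F-f,&\operatorname{drift}(w)&=\tfrac12\delta\kappa_0p_0(p_++p_-)\ge\delta|f|,\\
\operatorname{drift}(z)&=f,&\operatorname{drift}(\chi)&=\frac1{2NR^2}\sum_i\kappa_i\operatorname{Cov}_i(a,r).
\end{aligned}\tag{9}
$$
The mean rewards at levels $0,1,2$ are $0,Q_i,1$. Lemma D.1(2) therefore gives
$$
c_0\operatorname{Var}_i(a)\le\operatorname{Cov}_i(a,r)\le\operatorname{Var}_i(a)\qquad\text{when }|u|\le12R. \tag{10}
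$$

We also need bounds on the level probabilities. The most likely level on prompt $i$ is $0$, $1$ or $2$ according as $\chi$ lies below, within or above $[i\Delta,(i+1)\Delta]$. Each other level has probability at most $e^{-d_i}$, where $d_i$ is the distance from $\chi$ to the nearer endpoint. Summing geometric series gives $\sum_ie^{-d_i}\le8e^{-\operatorname{dist}(\chi,\Delta\mathbb Z)}$. In particular, $\sum_iP_i(1)\le10$.

Choose $\Delta\ge10$ so that $\zeta=8e^{2-\Delta/2}\le c_0/(600\Lambda)$. Whenever $|\chi-(i+\frac12)\Delta|\le2$,
$$
P_i(1)\ge1-2\zeta,\qquad\sum_{i'\ne i}P_{i'}(1)\le\zeta,\qquad\sum_{i'}\operatorname{Var}_{i'}(a)\le5\zeta. \tag{11}
$$

### E.2 Learning Dynamics of RL

The noise in $\vartheta$ is $M_t/5$. By Doob's maximal inequality, $\max_t\|M_t/5\|\le2$ with probability at least $0.99$. We work on this event from now on.

A linear function of $\vartheta$ with coefficient norm at most $2$ changes by at most $1$ per step. Its noise over any interval is at most $8$. For $\chi$, both bounds improve to $1/4$. Since $w$ has nonnegative drift, $w\ge-2$ throughout. Choose an integer $N_0\ge15\Lambda e^{22}$.

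**Lemma E.1 (Barriers).** *Throughout the run, $|u|\le12R$, $|z|\le12R+10$ and $\lambda_\pm\le-10$.*

*Proof.* Each of $\pm u,\pm z,\lambda_\pm$ starts more than $10$ below its bound. Suppose all bounds currently hold and one quantity is within $10$ of its bound. We show that its drift is at most $\Lambda e^{-R}$. Up to reflection, there are three cases.

- For $z$, we have $z\ge12R\ge u$, so $f\le0$.
- For $u$, Lemma D.1(3) gives $F\le0$. Also $\gamma\ge-20$, so $-f\le\Lambda e^{\lambda_-}\le\Lambda e^{22-9R}$.
- For $\lambda_+$, we have $p_0\ge1/2$, $p_+\ge e^{-20}/2$ and $\lambda_-=-\lambda_+-2\delta w-18R\le24-18R$. Hence $2f\ge e^{-22}$. Since $|F|\le15\Lambda/N\le e^{-22}$, the drift is at most $F-2f\le0$.

Now consider the first violation of any bound. Go back to the last time the violating quantity was at least $10$ below that bound. From there it gains at most $1$ in the next step, then at most $8$ from noise and at most $\Lambda\tau e^{-R}\le1$ from drift. It therefore cannot have exceeded the bound. ∎

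**Lemma E.2 (Progress).** *If $C_1$ is large enough, $\chi$ exceeds $(N+3)\Delta$ during the run, and the final training accuracy is at least $0.99$.*

*Proof.* By (9), (10) and Lemma E.1, $\chi$ has nonnegative drift. It therefore never falls more than $1/4$ below an earlier value.

While $-1\le\chi\le(N+3)\Delta$, some $i\in\{1,\dots,N\}$ has $|\chi-i\Delta|\le3\Delta$. The variance of its level is bounded below in terms of $\Delta$ alone. The drift of $\chi$ is then at least $c_\Delta/(NR^2)$ for some $c_\Delta>0$. If $\chi$ stayed in this range, its final value would be at least
$$
\frac{c_\Delta\tau}{25NR^2}-1=\frac{c_\Delta C_1^2N}{25}-1.
$$
For large $C_1$ this exceeds $(N+3)\Delta$, a contradiction.

At the end, $\chi\ge(N+2)\Delta$, so every graded prompt has $J_i\ge1-2e^{-\Delta}$. Lemma E.1 gives $p_0\ge1-2e^{-10}$. ∎

**Lemma E.3 (Oscillation).** *There are times $t_1<\dots<t_N$ with $(-1)^iu_{t_i}>11R$.*

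*Proof.* Let window $i$ start when $\chi$ first reaches $(i+\frac12)\Delta-1$ and end when it first reaches $(i+\frac12)\Delta+1$. By Lemma E.2, these windows exist. They are disjoint and ordered, and (11) holds throughout window $i$.

In this window, $\chi$ accumulates drift at least $1$, at a rate at most $5\Lambda\zeta/(2NR^2)$. The window therefore lasts for time at least $2NR^2/(5\Lambda\zeta)$.

Let $i$ be even, and suppose $u\le11R$ throughout the window. By Lemma D.1(4) and (11),
$$
\operatorname{drift}(u+z)=F\ge\frac{(1-2\zeta)c_0-3\Lambda\zeta}{2NR}\ge\frac{c_0}{4NR}.
$$
Then $u+z$ increases by at least $c_0R/(10\Lambda\zeta)-8\ge60R-8$. This contradicts $|u+z|\le24R+10$. The argument for odd $i$ is the reflection of this one. ∎

*Proof of the RL part of Theorem 4.1.* Lemma E.2 gives the training accuracy. Suppose $w\le1/\delta$ throughout the run. At time $t_i$, the bounds $\lambda_\pm\le0$ imply $|u-z|\le9R+1$. Hence $(-1)^iz_{t_i}>2R-1$.

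Between consecutive times $t_i$, the coordinate $z$ thus moves by at least $4R-2$. The time integral of $|f|$ over that interval is at least $4R-10\ge3R$. By (9),
$$
w_n\ge3\delta(N-1)R-2\ge\frac2\delta-2>\frac1\delta,
$$
a contradiction. So $w$ exceeds $1/\delta$ at some time. Its drift is nonnegative, which gives $w_n\ge1/\delta-8\ge3/(4\delta)$ for large $\tau_0$. ∎

## F Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Take $N=N_0K$ and $R=\sqrt\tau/(C_1N)$, and note that $N_0\ge164$. With $c=1/(4C_1N_0)$, the hypothesis gives $R\ge4\log(m\tau)$. So Theorem 4.1 applies.

The correct test response has logit at least $1/(4\delta)$ after RL and at most $-1/(4\delta)$ after SFT. Finally, $1/(4\delta)=\tau^{1/4}/(4\sqrt{C_1})\ge c\tau^{1/4}$ and $e^{-R}\le\tau^{-4}$. ∎

*Proof of Theorem 3.4.* Since $\log(m\tau)\le2\log m$, Theorem 3.2 rules out every $1\le K\le c\sqrt\tau/(2\log m)$. It applies, for example, to REINFORCE with $n\ge10^6\tau^2$ and $\eta=\tau/n$. Together with $K^*\ge1$, this gives the lower bound.

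For the upper bound, apply Theorem 3.3 with $\ell=(\log m)/16$. For large $\tau$ we have $\ell\ge1$, and $m\ge\tau^4$ gives
$$
\mathcal C_\ell\tau/\sqrt m\le e\Lambda m^{-1/8}\le10^{-3}.
$$
The expected parameter error is therefore at most $0.005$. By Markov's inequality, it exceeds $0.1$ with probability at most $0.05$. Likewise, the number of stages exceeds $1+100\sqrt{\Lambda\tau}/\ell$ with probability at most $0.05$. Stop the procedure at that many stages and apply (2). ∎

## G Discussions

### G.1 Training Accuracy Does Not Reveal the Gap

On any task, one stage matches RL's training accuracy with polynomial cost. Take $q(x,y)=\mu(x)\pi_{\theta_{\rm RL}}(y\mid x)$ and anchor $0$ in Lemma C.2. Comparing the objective at $\bar\theta$ and at $\theta_{\rm RL}$ gives
$$
\mathbb E_{x\sim\mu}\mathrm{KL}\big(\pi_{\theta_{\rm RL}}(\cdot\mid x)\,\|\,\pi_{\bar\theta}(\cdot\mid x)\big)\le\frac{\|\theta_{\rm RL}\|^2}{2S}\le\frac{\tau^2}{2S}.
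$$
By Pinsker's inequality and (2), the expected gap in training accuracy is at most $\tau/(2\sqrt S)+3S/\sqrt m$. For $\varepsilon\in(0,1)$, this is at most $\varepsilon$ when $S=\tau^2/\varepsilon^2$ and $m\ge36\tau^4/\varepsilon^6$. On the hard task, this student imitates RL on the training prompts and still fails the test.

### G.2 Scope of the Lower Bound

Theorem 3.2 includes sampled data from any teacher, full-batch distillation from soft labels, shuffled RL archives, and $K$ rounds of rejection-sampling fine-tuning.

It does not include a list of examples presented in a chosen order, which can change the data distribution at every step. That exclusion is necessary. A REINFORCE update is an SFT step on a correct rollout, so ordered replay of its correct rollouts with step size $\eta$ returns $\theta_{\rm RL}$ exactly.

The theorem also does not include new prompts, or losses that give negative weight to incorrect responses. Either can supply a direct gradient on $w$ after the model has stopped making the relevant errors.
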